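# Characteristic Function Estimation of Gaussian Scale Mixtures with Radially Decreasing Weights: A Sample Size Threshold at exp(√K)

Claude

*Autonomous unpublished manuscript*

## Abstract

Sancetta (2013) fits mixtures by minimizing a weighted distance to the empirical characteristic function, and obtains the parametric rate in that distance. This paper asks what can be obtained for the density in the first application given there, Gaussian scale mixtures in dimension $K$. For variances in $[1,100]$, consistency in total variation is possible as soon as $n/\sqrt K\to\infty$. In contrast, if $\ln n=o(\sqrt K)$, the worst case error of the minimum distance estimator tends to its largest possible value, simultaneously for all weights with a radially nonincreasing density. These include the Gaussian, Matérn and energy kernels, with any bandwidth, even a data driven one. The threshold is sharp: one such weight gives consistency when $\ln n/\sqrt K\to\infty$. For the greedy algorithm with a normalized nondegenerate weight, polynomially many iterations do not give uniform consistency, even from the exact characteristic function. If the weight is also radially nonincreasing, neither does a sample of polynomial size, for any prescribed number of iterations.

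**Key Words:** Curse of Dimensionality, Elliptic Distribution, Empirical Characteristic Function, Greedy Algorithm, Lower Bound, Maximum Mean Discrepancy.

## 1 Introduction

Characteristic functions are bounded, so mixtures can be fitted in the frequency domain under very weak conditions. Sancetta (2013) does this with a greedy algorithm in the tradition of Jones (1992) and Barron (1993). The squared error is $O_p(1/n)$ in a weighted $L_2$ norm between characteristic functions. The first application is to elliptic densities with the consistency property (Kano, 1994), that is, Gaussian scale mixtures on $\mathbb R^K$. The mixing parameter is a scalar for every $K$, so one may hope that the density is also estimated well at a modest cost in the dimension. This paper shows that it is not.

The weighted norm is a maximum mean discrepancy, and minimum distance estimators of this kind have since received much attention (Briol et al., 2019, Chérief-Abdellatif and Alquier, 2022). Gerber et al. (2023) obtain total variation guarantees. For Gaussian location mixtures with compactly supported mixing law, they show that the minimum energy distance estimator is nearly parametric in each fixed dimension. The closest negative results in growing dimension concern testing. Ramdas et al. (2015) show that kernel distances can be very small between well separated laws. Yan and Zhang (2023) show that, at polynomial sample sizes, kernel tests detect essentially only differences in low order moments.

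Weakness of a norm does not imply that its minimizer fails. An exact minimizer can exploit arbitrarily small differences, and under Condition 1 below it recovers the true mixture from the true characteristic function. A lower bound must therefore use the structure of the estimator. Here it is shown that one observation of isolated small norm forces the fitted mixing law to have only $O(\ln (nK))$ atoms at larger variances. About $\sqrt K$ atoms are needed to approximate the density. This gives a threshold at $\ln n\asymp\sqrt K$, which is matched by an upper bound. I am not aware of an earlier superpolynomial lower bound for these estimators in this model.

Counting atoms through the zeros of a gradient function goes back to Lindsay (1983). Polyanskiy and Wu (2020) use it to show that the maximum likelihood estimator of a univariate Gaussian location mixture has $O(\ln n)$ atoms under subgaussian mixing. In their problem this sparsity is a benefit, whereas here it causes the failure. Approximation lower bounds for mixtures with few components are studied by Ma et al. (2024).

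The results are stated in Section 2. Section 3 comments on them and gives an example with a fixed mixing law. Section 4 contains the proofs.

### 1.1 Statement of the Problem

Let $\kappa_\theta$ be the $N(0,\theta I_K)$ density, with characteristic function $f_\theta(t)=e^{-\theta|t|^2/2}$. For a law $G$, put $p_G=\int\kappa_\theta\,dG$ and $f_G=\int f_\theta\,dG$. The observations $X_1,\dots,X_n$ are independent with density $p_P$, and $\hat f_n(t)=n^{-1}\sum_j e^{i\langle t,X_j\rangle}$. Let $\mathcal P$ be the set of laws on $[1,100]$.

The fitted law is supported in a closed interval $\Theta$ with $[1,100]\subseteq\Theta\subseteq[0,\infty]$. The endpoints $0$ and $\infty$ are allowed so that minima are attained. The conventions are $f_\infty=0$ and $\kappa_0=\kappa_\infty=0$. The loss is the total variation distance
$$d(G,P)=\int(p_P-p_G)_+\in[0,1].$$

A weight is a measure $w$ on $\mathbb R^K\setminus\{0\}$. It defines the inner product $\langle f,g\rangle_W=\mathrm{Re}\int f\bar g\,dw$ and the norm $|\cdot|_W$. The minimum distance estimator is
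$$\hat G\in\arg\min_G|\hat f_n-f_G|_W^2,\tag{1}$$
where $G$ ranges over the laws on $\Theta$. It exists by compactness and Fatou's Lemma.

## 2 Bounds for the Estimator and the Algorithm

Sancetta's algorithm for (1) is recalled in Table 1. Its input is $f=\hat f_n$ unless stated otherwise, and ties may be broken arbitrarily. Write $G_\infty=\hat G$.

**TABLE 1**

> For $j=1,\dots,J$, choose $\theta_j\in\arg\min_{\theta\in\Theta}\big|\sum_{i<j}f_{\theta_i}+f_\theta-jf\big|_W^2$.
>
> Return $G_J=J^{-1}\sum_{j\le J}\delta_{\theta_j}$.

Two conditions on the weight will be used.

**Condition 1** *The weight $w$ is nonzero, it has a Lebesgue density that is a nonincreasing function of $|t|$, and $\int\min(1,|t|^2)\,dw<\infty$.*

**Condition 2** *The weight $w$ is a nonrandom probability measure and $|f_2-f_3|_W\ge c_0$, where $c_0>0$ does not depend on $K$.*

Let $R_1\le\dots\le R_n$ be the ordered values of $|X_j|^2/K$, and let $L=\ln(nK)$. The first result is deterministic.

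**Theorem 1** *Suppose that $0<\alpha R_1\le R_i\le\beta R_1$ for all $i\ge2$, where $1<\alpha<\beta$. Let $\gamma=\min(1,\alpha-1)$ and $S=3L/\gamma$. Let $N$ be the least even integer with $\big(\frac{\beta-\alpha}{\beta-1}\big)^N\le e^{-3L}$. Suppose that $K$ exceeds an absolute constant and that*
$$\beta\Big(S+\frac N{\beta-\alpha}\Big)\le\frac{\sqrt K}{20}.\tag{2}$$
*Then, for every weight satisfying Condition 1, $\hat G$ has at most $N+5$ support points in $[60R_1,\infty)$.*

When $\alpha\le2$ and $\beta\ge4$, one has $N\le3\beta L/\gamma+2$. In that case (2) holds if $\beta L/\gamma\le\sqrt K/200$, and the number of support points is at most $4\beta L/\gamma$. This leads to the main result.

**Theorem 2**

*(i) Let $n,K\to\infty$ with $\ln n=o(\sqrt K)$. There are laws $P_K\in\mathcal P$ such that*
$$\inf_w d(\hat G,P_K)\to1\quad\text{in probability},$$
*where the infimum is over all weights satisfying Condition 1.*

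*(ii) Let $K\ge2$, and let $w$ be the rotation invariant law under which $|t|^2/2$ is standard exponential. This weight satisfies Conditions 1 and 2. For an absolute constant $C$, all $n\ge2$ and all $2\le J\le\infty$,*
$$\sup_{P\in\mathcal P}\mathbb E\,d(G_J,P)\le\frac{C\sqrt K}{\ln\min(n,J)}.$$

*(iii) A radial histogram $\tilde p$ satisfies $\sup_{P\in\mathcal P}\mathbb E\int|\tilde p-p_P|\le C(\sqrt K/n)^{1/3}$.*

Stopping the algorithm early might be expected to remove the sparsity in Theorem 1. The next result shows that no prescribed stopping time makes a polynomial sample sufficient.

**Theorem 3** *Suppose Condition 2 holds. There are positive constants $c,K_0,n_0$, depending only on $c_0$, such that the following hold for $K\ge K_0$.*

*(i) If $\ln J\le K^{1/25}$, there is a $P\in\mathcal P$ such that*
$$d(G_J,P)\ge\frac{c\ln K}{\ln(JK)}$$
*whenever the input $f$ is a characteristic function with $|f-f_P|_W\le c_0^2/400$. This includes $f=f_P$.*

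*(ii) If Condition 1 also holds, $n\ge n_0$ and $\ln n\le K^{1/26}$, then*
$$\inf_{1\le J\le\infty}\ \sup_{P\in\mathcal P}\mathbb E\,d(G_J,P)\ge\frac{c\ln K}{\ln(nK)}.$$

## 3 Discussion

### 3.1 Remarks on Conditions

Condition 1 covers the weight $e^{-|t|^2}$, whose univariate version is used in the simulations of Sancetta (2013, eq. 9), and all its rescalings and scale mixtures. It also covers the weight $|t|^{-K-1}$ of the energy distance. Under Condition 1, $\hat G$ is unique, because a Laplace transform is determined by its values on an interval. The infimum in Theorem 2(i) is taken for each sample, so cross-validation of the weight within this class does not help.

If $\min\Theta>0$, the proofs of Theorems 1 and 2(i) also apply to Lebesgue measure, once the infinite constant $|\hat f_n|_W^2$ is dropped from (1). This is the $L_2$ criterion used by Klemelä (2007).

Condition 2 says that the norm separates $N(0,2I_K)$ from $N(0,3I_K)$ uniformly in $K$. It holds for the Gaussian kernel with bandwidth of order $\sqrt K$, and fails for a fixed bandwidth. It requires no symmetry, so Theorem 3(i) also applies to finitely supported weights, such as those produced by Monte Carlo integration.

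### 3.2 Remarks on Results

For every probability weight, $\mathbb E|f_{G_J}-f_P|_W^2\le2/n+2/J$, uniformly in $K$ (see Lemma 5). Theorem 2 shows that this guarantee can coexist with the largest possible density error until $\ln n$ reaches the order $\sqrt K$.

The reason is that $f_G$ is log-convex as a function of $|t|^2$, whereas the spherical average of $e^{i\langle t,x\rangle}$ is strictly log-concave up to its first zero. Over a long range of frequencies, the observation of smallest norm dominates the spherical average of $\hat f_n$. There, the averaged residual can change sign only twice, whatever the fitted law. Few sign changes imply few atoms, as in the variation diminishing property of the Laplace transform (Karlin, 1968).

Since Theorem 1 is deterministic, it also applies to contamination. Adding one point with $|x|^2=K$ to a sample with all $|X_j|^2/K\in[100,200]$ leaves $O(L)$ atoms in $[60,\infty)$, provided $L/\sqrt K$ is small.

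Some questions remain. The threshold is sharp for the sample size of $\hat G$. For the number of iterations, Theorems 2(ii) and 3(i) leave a gap between superpolynomial growth, which is necessary, and $\ln J/\sqrt K\to\infty$, which is sufficient. Non-diagonal operators $W$, which Sancetta (2013) also allows, are not covered. The numerical constants and the exponents $1/25$ and $1/26$ have not been optimized.

### 3.3 Application: Generalized Hyperbolic Densities

The laws $P_K$ in Theorem 2(i) depend on $n$ and $K$. For some standard fixed mixing laws, the required gap appears by itself. Consider the mixing density proportional to
$$\theta^{a-1}\exp(-b\theta-b'/\theta),\qquad a\in\mathbb R,\quad b,b'>0.\tag{3}$$
It generates the symmetric generalized hyperbolic densities, including the symmetric normal inverse Gaussian.

**Corollary 1** *Fix $P$ as in (3) and let $\Theta=[0,\infty]$. If $n,K\to\infty$ with $\ln n=o(K^{1/8})$, then $\inf_wd(\hat G,P)\to1$ in probability, where the infimum is over all weights satisfying Condition 1.*

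## 4 Proofs

Below, $C$ and $c$ are positive constants that may change from line to line, and $\partial$ denotes differentiation. In the lower bounds, $K$ is large. Radial functions are written as functions of $s=|t|^2/2$, and $\omega$ is the image of $w$ under this map. Under Condition 1,
$$d\omega(s)=v(s)s^{K/2-1}ds,\qquad v\text{ nonincreasing}.\tag{4}$$

The following form of Rolle's Theorem is used twice. If a polynomial $q$ has only real roots and $q(\partial)g$ has no zero in an interval, then $g$ has at most $\deg q$ zeros there. It follows from the identity $(\partial+a)g=e^{-as}\partial(e^{as}g)$.

### 4.1 Proof of Theorem 1

Rescaling the data, $\Theta$ and $w$ preserves Condition 1, so assume $R_1=1$. Put
$$\sigma=(K+2)^{-1/2},\qquad y_*=K/20,\qquad s_1=K/40.$$
By (2), each of $\beta,N,S,L$ is at most $\sqrt K$. Hence
$$n\beta^2e^{-3L}\le K^{-2}.\tag{5}$$
The average of $\hat f_n$ over the sphere $|t|^2=2s$ is
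$$\bar f(s)=\frac1n\sum_{i=1}^n\Omega(R_is),\qquad\Omega(y)={}_0F_1\Big(;\frac K2;-\frac{Ky}2\Big)=1-y+\frac{K}{K+2}\frac{y^2}2-\cdots.$$
The series shows that $|\Omega(z)|\le e^{|z|}$ for complex $z$.

**Lemma 1** *Let $K\ge20$.*

*(a) The function $H(y)=e^y\Omega(y)=\sum_jH_jy^j$ satisfies $H_2=-\sigma^2$ and $|H_j|\le e\sigma^j$.*

*(b) On $[0,y_*]$, one has $\Omega>0$, $\ 1\le-(\ln\Omega)'\le2$ and $2\sigma^2\le-(\ln\Omega)''\le8\sigma^2$.*

*(c) For $y\ge0$ and $j=0,1,2$, $\ |\Omega^{(j)}(y)|\le C\,\Omega(\min(y,y_*))$.*

**Proof.** The product formula for Bessel functions gives $\Omega(y)=\prod_j(1-y/y_j)$, where the numbers $\sqrt{2Ky_j}$ are the positive zeros of the Bessel function of order $K/2-1$. These zeros exceed $K/2-1$ (Watson, 1944, Sections 15.3 and 15.41). Thus $y_j\ge2y_*$. Comparing Taylor coefficients gives $\sum y_j^{-1}=1$ and $\sum y_j^{-2}=2\sigma^2$. Logarithmic differentiation now proves (b).

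Next, $H(y)=\prod_j(1-y/y_j)e^{y/y_j}$, and $|(1-z)e^z|\le e^{|z|^2/2}$ for complex $z$. Hence $|H(z)|\le e^{\sigma^2|z|^2}$. Cauchy's estimate at radius $1/\sigma$ bounds $H_j$, and $H_2$ is read from the series. This proves (a).

For $y\le y_*$, (c) follows from (b). For larger $y$, use the differential equation $(2y/K)\Omega''+\Omega'+\Omega=0$. It gives
$$\partial\Big[\Omega^2+\frac{2y}K(\Omega')^2\Big]=-\Big(2-\frac2K\Big)(\Omega')^2\le0.$$
This bounds $|\Omega|$ and $|\Omega'|$ by $C\Omega(y_*)$ on $[y_*,\infty)$. The equation then bounds $|\Omega''|$. ■

**Lemma 2** *Let $G$ be any law on $[0,\infty]$. Put $r=\bar f-f_G$ and $T=(\partial+1)^2(\partial+\beta)^N$. Under the hypotheses of Theorem 1,*
$$Tr(s)\le-\frac{\sigma^2}{2n}(\beta-1)^Ne^{-s},\qquad0<s\le S.\tag{6}$$
*The function $r$ has at most $N+4$ zeros in $(0,s_1]$. Moreover, $|r(s)|\ge e^{-2s}/(4n)$ on $[S,s_1]$, except on a set of Lebesgue measure at most $8/\sigma$.*

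**Proof.** Consider first $s\le S$. Put $\tau=S+N/(\beta-\alpha)$, so that $\sigma\beta\tau\le1/20$. Let $0\le\lambda\le\bar\lambda$, where $\bar\lambda\ge\beta-\alpha$. Since $\binom Ni\le N^i/i!$,
$$0\le(\partial+\lambda)^Ns^j\le\bar\lambda^N(s+N/\bar\lambda)^j\le\bar\lambda^N\tau^j.\tag{7}$$
For the smallest observation, $T\Omega(s)=e^{-s}(\partial+\beta-1)^NH''(s)$. Separate the constant term of $H''$, and apply (7) and Lemma 1(a) to the other terms. This gives
$$T\Omega(s)\le e^{-s}(\beta-1)^N\sigma^2\Big[-2+2e\big((1-\tfrac1{20})^{-3}-1\big)\Big]\le-\sigma^2(\beta-1)^Ne^{-s}.$$
For $R\in[\alpha,\beta]$, the same estimates with $\bar\lambda=\beta-\alpha$ give
$$|T[\Omega(Rs)]|=e^{-Rs}\big|(\partial+\beta-R)^N(\partial+1-R)^2[H(Rs)]\big|\le C\beta^2(\beta-\alpha)^Ne^{-s}.$$
By (5) and the definition of $N$, these $n-1$ terms total at most $CK^{-2}(\beta-1)^Ne^{-s}$. Finally, as $N$ is even,
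$$Tf_G(s)=\int_{[0,\infty)}(1-\theta)^2(\beta-\theta)^Ne^{-\theta s}\,dG(\theta)\ge0.$$
This proves (6). By Rolle's Theorem, $r$ has at most $N+2$ zeros in $(0,S]$.

Now let $S\le s\le s_1$. Write $\bar f=\Omega\,(1+\zeta)/n$, where $\zeta(s)=\sum_{i\ge2}\Omega(R_is)/\Omega(s)$. For $i\ge2$, one has $\min(R_is,y_*)\ge(1+\gamma)s$. Lemma 1(b,c) and (5) therefore give
$$|\zeta^{(j)}(s)|\le Cn\beta^2e^{-\gamma s}\le CK^{-2},\qquad j=0,1,2.$$
Consequently, $\bar f(s)\ge e^{-2s}/(2n)$ and $(\ln\bar f)''\le-\sigma^2$.

If $f_G=0$, the remaining claims are immediate. Otherwise $f_G$ is log-convex, so $\varphi=\ln\bar f-\ln f_G$ satisfies $\varphi''\le-\sigma^2$. Hence $r$ has at most two zeros in $[S,s_1]$. The set $\{|\varphi|\le1\}$ consists of at most two intervals, each of length at most $4/\sigma$. Outside this set, $|r|=\bar f\,|1-e^{-\varphi}|\ge\bar f/2$. ■

Beyond $s_1$ the residual may oscillate. Monotonicity of the weight makes these frequencies harmless.

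**Lemma 3** *In Lemma 2, let $q$ be the monic polynomial with a simple root at each point of $(0,s_1)$ where $r$ changes sign, and no other roots. Under Condition 1, for every $\theta\ge60$,*
$$\Big|\int_0^\infty s\,q(s)r(s)e^{-\theta s}d\omega\Big|\ge\frac12\int_0^{s_1}s\,|q(s)r(s)|e^{-\theta s}d\omega>0.$$

**Proof.** Put $M(s)=|q(s)r(s)|s^{K/2}e^{-\theta s}$. Remove from $[s_1/4,s_1/2]$ the exceptional set of Lemma 2 and all points within distance one of a root of $q$. The removed set has measure $O(\sqrt K)$, so a set of measure at least one remains. Thus
$$\int_0^{s_1}M\,ds\ge\frac1{4n}(s_1/4)^{K/2}e^{-s_1-\theta s_1/2}.$$
Let $m=K/2+N+4\le K$. For $s\ge s_1$, one has $M(s)\le2s^me^{-\theta s}$ and $s^m\le s_1^me^{40(s-s_1)}$. Hence $\int_{s_1}^\infty M\,ds\le s_1^me^{-\theta s_1}$. Therefore
$$\frac{\int_{s_1}^\infty M\,ds}{\int_0^{s_1}M\,ds}\le4n\,s_1^{N+4}\exp\Big\{K\Big(\ln2+\frac1{40}-\frac\theta{80}\Big)\Big\}\le e^{o(K)-0.03K}\le\frac12.$$
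Since $v$ in (4) is nonincreasing, it follows that $\int_{s_1}^\infty Mv\,ds\le\frac12\int_0^{s_1}Mv\,ds$. The product $qr$ has constant sign on $(0,s_1)$, which gives the first inequality. The second holds because $v>0$ near zero and $r$ has finitely many zeros there. ■

**Proof. [Theorem 1]** Apply the lemmata with $G=\hat G$. For $0<\theta<\infty$, define
$$D(\theta)=\langle f_{\hat G}-\hat f_n,\,f_\theta-1\rangle_W.$$
This function is smooth. Each support point of $\hat G$ in $(0,\infty)$ minimizes $D$ over $\Theta\cap(0,\infty)$. Otherwise, moving a little mass from its neighbourhood to a point with smaller $D$ would decrease (1). Hence $D'$ vanishes between any two such support points.

By rotation invariance of $w$, $D'(\theta)=\int s\,r(s)e^{-\theta s}d\omega$. Thus
$$q(-\partial)D'(\theta)=\int s\,q(s)r(s)e^{-\theta s}d\omega.\tag{8}$$
By Lemma 3, this has no zero in $[60,\infty)$. So $D'$ has at most $\deg q\le N+4$ zeros there, and the theorem follows. ■

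### 4.2 Proof of Theorem 2

The standard chi-square tail bound gives
$$\Pr\big(|\ln(\chi_K^2/K)|\ge\eta\big)\le2e^{-cK\eta^2},\qquad0<\eta\le1.\tag{9}$$
For a Borel set $Z\subset(0,\infty)$, let $Z^\eta=\{\theta:|\ln(\theta/z)|<\eta\text{ for some }z\in Z\}$.

**Lemma 4** *For any laws $G,P$ and $0<\eta\le1$,*
$$d(G,P)\ge P(Z)-G(Z^\eta)-4e^{-cK\eta^2}.$$
*In particular, suppose that $G$ has at most $m$ support points in $[u,\infty)$, where $1\le m=o(\sqrt K)$. Suppose also that, under $P$, $\ln\theta$ has a density bounded on $[\ln u,\infty)$ uniformly in $K$. Then $d(G,P)\ge P[1.01u,\infty)-o(1)$.*

**Proof.** For the first claim, integrate $p_P-p_G$ over $\{x:|x|^2/K\in Z^{\eta/2}\}$ and use (9). For the second, let $Y$ be the set of these support points. Take $\eta=(m\sqrt K)^{-1/2}$ and $Z=[1.01u,\infty)\setminus Y^\eta$. Then $G(Z^\eta)=0$, $K\eta^2\to\infty$, and the removed set has $P$-probability $O(m\eta)=o(1)$. ■

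The next lemma is the usual greedy recursion (Jones, 1992, Barron, 1993, Sancetta, 2013), with an extra conclusion needed for Theorem 3.

**Lemma 5** *Let $w$ be a probability measure, let the input $f$ be a characteristic function, and let $\hat G$ minimize $|f-f_G|_W$. Put $F=f_{\hat G}$, $\ \ell(\theta)=\langle F-f,f_\theta-F\rangle_W$, and*
$$U_j(\theta)=\Big|\sum_{i<j}f_{\theta_i}+f_\theta-jf\Big|_W^2-\Big|\sum_{i\le j}f_{\theta_i}-jf\Big|_W^2.$$
*Then $\ell\ge0$ and $U_j\ge0$ on $\Theta$, and*
$$|f_{G_J}-F|_W^2\le\frac1J,\qquad\int\ell\,dG_J\le\frac{1+\ln J}{2J},\qquad\frac1J\sum_{j\le J}\int U_j\,dG_J\le4+\ln J.$$

**Proof.** The inequalities $\ell\ge0$ and $U_j\ge0$ express the optimality of $\hat G$ and $\theta_j$. Also $\int\ell\,d\hat G=0$, and $|f_\theta-F|_W\le1$ because both functions take values in $[0,1]$. With $E_j=\sum_{i\le j}(f_{\theta_i}-F)$, expanding the squares gives
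$$U_j(\theta)=|E_{j-1}+f_\theta-F|_W^2+2j\ell(\theta)-|E_j|_W^2-2j\ell(\theta_j).\tag{10}$$
Integrating against $\hat G$ gives $|E_j|_W^2+2j\ell(\theta_j)\le|E_{j-1}|_W^2+1$. Hence
$$|E_j|_W^2+\sum_{i\le j}2i\,\ell(\theta_i)\le j.$$
This proves the first bound, and summation by parts proves the second. Finally, sum (10) over $j$ and integrate against $G_J$:
$$\sum_{j\le J}\int U_j\,dG_J\le\frac2J\sum_{j\le J}\langle E_{j-1},E_J\rangle_W+J+J(J+1)\int\ell\,dG_J\le J(4+\ln J).\quad■$$

Projection onto a convex set is a contraction, and $\mathbb E|\hat f_n-f_P|_W^2\le1/n$. Hence, for $P\in\mathcal P$ and $1\le J\le\infty$,
$$\mathbb E|f_{G_J}-f_P|_W^2\le2/n+2/J.\tag{11}$$

**Proof. [Theorem 2]** (i) Choose $\nu\to\infty$ so slowly that $\nu=o(n)$ and $\nu^3L=o(\sqrt K)$. Let
$$P_K=\frac\nu n\,\mathrm{Unif}[1,3/2]+\Big(1-\frac\nu n\Big)\mathrm{Unif}[95,100].$$
Let $\vartheta_j$ be the latent variance of $X_j$. With probability at least $1-e^{-\nu}$, some $\vartheta_j$ lies in $[1,3/2]$. The expected number of pairs in that interval at distance less than $3\nu^{-3}$ is $O(1/\nu)$. By (9) and a union bound,
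$$\max_j\Big|\ln\frac{|X_j|^2}{K\vartheta_j}\Big|=O_p\big(\sqrt{L/K}\big),\tag{12}$$
which is $o_p(\nu^{-3})$.

So, with probability tending to one, $60R_1\le91$ and Theorem 1 applies with $\alpha=1+\nu^{-3}$ and $\beta=101$. On this event, for every weight, $\hat G$ has at most $404\nu^3L=o(\sqrt K)$ support points in $[91,\infty)$. Lemma 4 with $u=91$ gives the result.

(ii) The density of $w$ is proportional to $s^{1-K/2}e^{-s}$, and $|f_2-f_3|_W^2=1/105$. So both conditions hold. For $\theta'\in[1,100]$ and $\theta\in[0,\infty]$,
$$\int(\kappa_{\theta'}-\kappa_\theta)_+\le C\sqrt K\,|e^{-\theta}-e^{-\theta'}|.$$
For $\theta\in[1/2,101]$, this follows because the Fisher information is $K/(2\theta^2)$. For other $\theta$, it follows because the left side is at most one. Hence $d(G,P)\le C\sqrt K\,\mathcal W$, where $\mathcal W$ is the Wasserstein-1 distance between the laws of $e^{-\theta}$ under $G$ and $P$.

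This distance is bounded by comparing moments, as in Kong and Valiant (2017). By Jackson's Theorem, a 1-Lipschitz function on $[0,1]$ vanishing at zero is within $C/m$ of a polynomial of degree $m$. That polynomial is bounded on $[0,1]$, so its absolute coefficients sum to at most $C^m$. With $\Delta=f_G-f_P$, viewed as a function of $s$,
$$\mathcal W\le C/m+C^m\max_{1\le j\le m}|\Delta(j)|.$$
On $[1,\infty)$, $|\Delta|\le1$ and $|\Delta'|\le1$. Therefore $|f_G-f_P|_W^2\ge e^{-j-1}|\Delta(j)|^3/3$. By (11),
$$\mathbb E\,d(G_J,P)\le C\sqrt K\big(1/m+C^m\min(n,J)^{-1/3}\big).$$
Take $m=\lceil c\ln\min(n,J)\rceil$ with $c$ small.

(iii) Estimate the density of $|X|^2/K$ by a histogram with bin width $h\le1$, and take the direction to be uniform. The $L_1$ error on $\mathbb R^K$ equals that of the histogram. For $\theta\ge1$, the density of $\theta\chi_K^2/K$ is unimodal with maximum at most $C\sqrt K$ (here again $K\ge2$). The mixture density therefore has variation at most $C\sqrt K$, and the bias is at most $Ch\sqrt K$.

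If $\pi_j$ are the bin probabilities, the stochastic error is at most $\sum_j\sqrt{\pi_j/n}\le C/\sqrt{nh}$, by Cauchy–Schwarz with weights $1+(jh)^2$. Take $h=(nK)^{-1/3}$. ■

### 4.3 Proof of Theorem 3

In this section, constants may depend on $c_0$. Put $h=K^{-1/8}$ and $\eta=K^{-1/2}\ln K$.

The idea for part (i) is as follows. If the algorithm visits many nearby atoms, most of its objective functions $U_j$ must have moderate curvature there. It then cannot return quickly and accurately to the same atom, because an irrational mixing weight makes the slope of the objective change between visits.

**Proof. [Theorem 3(i)]** Let $k=\lceil20\ln(JK)/\ln K\rceil$, so that $20\le k\le K^{1/25}$. Put $m=4k$, $\lambda=1/\sqrt2$, $I=[2-h,2+h]$, and
$$x_i=2+h\cos\frac{(2i-1)\pi}{2m},\qquad P=\frac\lambda2\delta_2+\frac\lambda{2m}\sum_{i=1}^m\delta_{x_i}+(1-\lambda)\delta_3.$$
Call two points close if their distance is at most $4\eta$. The atoms of $P$ and the endpoints of $I$ are separated by at least $ch/m^2$, which is of larger order than $\eta$.

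It suffices to contradict the assumption $d(G_J,P)\le1/(100m)$. Under this assumption, Lemma 4 implies the following about $\theta_1,\dots,\theta_J$:

- a fraction at least $1/(4m)$ are close to each $x_i$, so that $J\ge m\ge80$;
- a fraction at least $1/3$ are close to $2$;
- a fraction at most $1/1000$ are close to no atom of $P$.

Call $j$ good if $\theta_j$ is close to an atom and $\int U_j\,dG_J\le1000(4+\ln J)$. By Lemma 5, at most $J/500$ indices are not good.

*Curvature at a good index.* If $j$ is good, then for each $i$ there is a point $x_i'$ close to $x_i$ with
$$0\le U_j(x_i')\le4000m(4+\ln J)\le Ck^2\ln K.$$
Expanding the square shows that $U_j$ extends analytically to the right half-plane, where it is bounded by $CJ$. Let $Q$ be its Taylor polynomial of degree $k$ at $2$. On $I$, the function $U_j-Q$ and its first two derivatives are bounded by $CJ(4h)^{k-1}\le1$.

Let $\|Q\|=\max_I|Q|$. Bernstein's inequality for the trigonometric polynomial $Q(2+h\cos\phi)$ and Markov's inequality $\|Q'\|\le k^2\|Q\|/h$ give
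$$\|Q\|\le\max_i|Q(x_i')|+\Big(\frac\pi8+\frac{4\eta k^2}h\Big)\|Q\|.$$
Hence $\|Q\|\le Ck^2\ln K$. Applying Markov's inequality twice,
$$\eta\max_I|U_j''|\le C\eta\,k^6h^{-2}\ln K\le CK^{-1/100}\ln^2K=o(1).\tag{13}$$

*Two consecutive visits.* Consider the gaps $[j,j')$ between consecutive indices at which the algorithm chooses a point close to $2$. There are at least $J/3-1$ gaps. At most $J/10$ are longer than ten, and at most $J/500$ contain an index that is not good. So some gap has length $l\le10$ and contains only good indices.

The points $\theta_j$ and $\theta_{j'}$ are interior minimizers, so $U_j'(\theta_j)=U_{j'}'(\theta_{j'})=0$. By (13),
$$o(1)=U_{j'}'(\theta_{j'})-U_j'(\theta_{j'})=2\Big\langle\sum_{i=j}^{j'-1}(f_{\theta_i}-f),\ \dot f_{\theta_{j'}}\Big\rangle_W,\tag{14}$$
where $\dot f_\theta=-se^{-\theta s}$. For $\theta\ge1$, the first two $\theta$-derivatives of $f_\theta$ are bounded by one. If $l'$ of the points in the gap lie in $I$, the sum in (14) therefore equals
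$$(l'-l\lambda)(f_2-f_3)+l(f_P-f)+O(h),$$
with the remainder measured in $|\cdot|_W$.

Direct inspection gives $|l'-l/\sqrt2|\ge1/20$ for all integers $l'$ and $1\le l\le10$. Since $se^{-2s}\ge e^{-2s}-e^{-3s}\ge0$, also $|\langle f_2-f_3,\dot f_2\rangle_W|\ge c_0^2$. So the right side of (14) has absolute value at least
$$2\big(c_0^2/20-10c_0^2/400\big)-o(1)=c_0^2/20-o(1).$$
This is a contradiction. ■

For large $J$, a quantitative form of Theorem 1 is needed. It follows from the next lemma.

**Lemma 6** *Fix $A\ge1$ and a compact interval $I\subset(0,\infty)$. There is an $A'\ge1$ such that the following holds for large $K$ and $1\le k\le\sqrt K$. Let $g$ be analytic on the right half-plane, with $|g(z)|\le Ae^{A|z|}$. Suppose that*
$$\max_{0\le j\le Ak}|g^{(j)}(x)|\ge K^{-Ak}\quad\text{for every }x\in I.$$
*Then $\{x\in I:|g(x)|\le K^{-A'k}\}$ has Lebesgue measure at most $K^{-2}$.*

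**Proof.** Otherwise, some interval of length $1/K$ meets this set in measure at least $cK^{-3}$. It then contains $m=\lceil8Ak\rceil$ points $x_1,\dots,x_m$ of the set at mutual distance at least $K^{-4}$. Interpolate $g$ at these points, and bound the remainder by Hermite's integral formula on a circle of fixed radius about $x_1$. For $|z-x_1|\le1/K$ and $A'$ large,
$$|g(z)|\le mK^{4m}K^{-A'k}+C(C/K)^m\le K^{-4Ak}.$$
Cauchy's estimate gives $|g^{(j)}(x_1)|\le j!K^{j-4Ak}\le K^{-2Ak}$ for $j\le Ak$, a contradiction. ■

**Proof. [Theorem 3(ii)]** Now put $k=L/\ln K$, so that $nK=K^k$ and $1\le k\le K^{1/25}$. Let
$$P=\frac1n\delta_1+\Big(1-\frac1n\Big)\mathrm{Unif}[99,99+h].$$
With probability at least $1/3$, exactly one latent variance equals one and the maximum in (12) is at most $K^{-1/4}$. Work on this event. Theorem 1 applies with $\alpha=99-h$, $\beta=99+2h$, $S=3L$ and $N\le24k+2$. Use the notation of Section 4.1 with $G=\hat G$. The rescaling made there is by a factor $1+o(1)$.

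By Condition 2, there is a fixed compact interval $I\subset(0,\infty)$ with $\omega(I)\ge c_0^2/2$. For large $K$, $I\subset(0,S]$. By (4), the density of $\omega$ is at most $K/(2s)$.

The operator $T$ has order $O(k)$, and its absolute coefficients sum to $K^{O(k)}$. So (6) shows that Lemma 6 applies to $r$ on $I$. Also, $|q|\ge K^{-3(N+4)}$ at distance at least $K^{-3}$ from the roots of $q$. Hence $|qr|\ge K^{-O(k)}$ on $I$, except on a set of Lebesgue measure at most $2K^{-2}$. That set has $\omega$-measure $O(1/K)$.

The function $\ell$ of Lemma 5 differs from $D$ by a constant. Lemma 3 and (8) therefore give
$$|q(-\partial)\ell'(\theta)|\ge K^{-O(k)},\qquad90\le\theta\le110.$$
The absolute coefficients of $q$ sum to $K^{O(k)}$, and $\ell$ has a bounded analytic extension to the right half-plane. So Lemma 6 applies to $\ell$. Returning to the original units, there is a constant $A'\ge1$ such that
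$$Y=\{\theta\in[95,105]:\ell(\theta)\le K^{-A'k}\}$$
has measure at most $2K^{-2}$. It has at most $N+5$ components, since $\ell'$ has at most $N+4$ zeros in this range.

Suppose first that $J\ge(nK)^{2A'}$. Lemma 5 gives $G_J([95,105]\setminus Y)\le1/10$. This also holds for $J=\infty$, since $\int\ell\,d\hat G=0$. Let $Z=[99,99+h]\setminus Y^\eta$. Then $Z^\eta\subset[95,105]\setminus Y$, and $P(Z)\ge3/4$ because $N\eta/h\to0$. By Lemma 4, $d(G_J,P)\ge1/2$ on the event considered. The risk is therefore at least $1/6$.

Suppose next that $J<(nK)^{2A'}$. Then $\ln J\le K^{1/25}$ and $\ln(JK)\le(2A'+1)L$. Use the law from part (i). By Chebyshev's inequality, its condition on the input $\hat f_n$ holds with probability at least $1/2$ when $n\ge n_0$. The risk is therefore at least $c\ln K/L$. ■

### 4.4 Proof of Corollary 1

Under (3), the hazard rates of $\vartheta$ and $1/\vartheta$ tend to $b$ and $b'$ at infinity. Hence the largest of the $\vartheta_j$ and the largest of the $1/\vartheta_j$ are both of order $\ln n$ in probability. Also, the gap between the two largest values of $1/\vartheta_j$ converges in law to an exponential variable with rate $b'$.

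Choose $\nu\to\infty$ with $\nu L^4=o(\sqrt K)$. By (12), with probability tending to one, Theorem 1 applies with $\alpha=1+1/(\nu L)$ and $\beta=CL^2$. For every weight, $\hat G$ then has $O(\nu L^4)=o(\sqrt K)$ support points in $[60R_1,\infty)$. Since $R_1\to0$ in probability and $\ln\vartheta$ has a bounded density, Lemma 4 gives the result. ■
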